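\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\na}{\nabla}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cP}{\mathcal{P}}

\title{Limits of rapid convergence to DZ-stationary points\\ of nonlinear optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast an infeasible nonlinear program can be solved in the sense of least $\ell_1$-norm constraint violation. For data with Lipschitz Hessians, Liu and Dai obtained quadratic convergence at nondegenerate DL-stationary points and at nondegenerate isolated minimizers of the violation. We show that this does not extend to DZ-stationary solutions at which the objective selects one of a continuum of minimizers. We consider deterministic methods, and solutions at which no constraint is active and both the violation and the objective satisfy a quadratic growth condition. For data of H\"older smoothness $s\ge3$, where $s=3$ means Lipschitz Hessians, no method can guarantee an R-order above $s-2$ per evaluation, even in the plane. For $s=3$ the best rate is linear. For $s>3$ and integers $2\le p<s$, the order $s-2$ can be attained in every dimension from derivatives of order at most $p$ if and only if $s\le1+(p+\sqrt{p^2+4})/2$. For $p=2$ an explicit penalty method attains it in the whole range $3<s\le2+\sqrt2$. For $p\ge3$ our method is efficient only in the number of evaluations.
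\end{abstract}

\section{Introduction}

Consider the possibly infeasible problem
\begin{equation}\label{nlp}
\min~f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\ge0,
\end{equation}
where $x\in\R^n$, and let $c(x)=\|h(x)\|_1+\|\max\{0,-g(x)\}\|_1$. The associated {\bf optimization with least constraint violation} is
\begin{equation}\label{lcv}
\min~f(x)\quad\text{s.t.}\quad x\in\operatorname{argmin}c.
\end{equation}
Liu and Dai \cite{LD} call a stationary point of $c$ a {\bf D-stationary point} if it is also stationary for the penalty function $\rho f+c$ with some $\rho\ge0$. It is a {\bf DL-stationary point} if $\rho>0$ can be used, and a {\bf DZ-stationary point} if $\rho=0$ is used.

Assuming Lipschitz Hessians, they give two results on quadratic convergence of their exact penalty SQP method. The first \cite[Section 6.1]{LD} covers DL-stationary points and keeps $\rho$ fixed. The second \cite[Section 6.2]{LD} covers DZ-stationary points, under a second-order condition which makes the point an isolated minimizer of $c$. Now look at the example
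\begin{equation}\label{ex}
\min_{t,y}~t\quad\text{s.t.}\quad -1-\tfrac12\big(t-\tfrac12y^2\big)^2\ge0.
\end{equation}
The violation is least on the parabola $t=y^2/2$, and the objective selects its vertex. The vertex is neither DL-stationary nor an isolated minimizer of $c$, so neither result applies. Yet the example is not degenerate in any obvious way: $c$ grows quadratically away from the parabola, and $f$ grows quadratically along it. Can a better method converge rapidly to all solutions of this kind?

Rapid convergence to infeasible stationary points was established by Byrd, Curtis and Nocedal \cite{BCN} and by Burke, Curtis and Wang \cite{BCW}, also under second-order conditions on the violation alone. The model \eqref{lcv} is due to Dai and Zhang \cite{DZ}, and it is a simple bilevel program. For such programs Bai, Mordukhovich, Zeng and Zhang \cite{BMZZ} give sufficient conditions for superlinear convergence of a regularized proximal Newton method. Masiha, Shen, Kiyavash and He \cite{MSKH} study selection from a manifold of lower-level minimizers. Rebjock and Boumal \cite{RB} show that the minimizers of a $C^k$ function with quadratic growth, $k\ge2$, form a $C^{k-1}$ manifold, and they analyze quadratic convergence to an unspecified point of it. Limits on the order of convergence of all methods are known for scalar equations (Brent, Winograd and Wolfe \cite{BWW}) and for strongly convex minimization (Arjevani, Shamir and Shiff \cite{ASS}). Those problems admit quadratic convergence. We know of no published bound which rules it out for \eqref{lcv} under quadratic growth.

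We show that the answer to the above question is negative, and we find the rate which replaces quadratic convergence. Our results concern deterministic methods, and solutions at which no constraint is active and the two growth properties of \eqref{ex} hold. Let $s\ge3$ be the H\"older smoothness of the data, so that $s=3$ is the assumption of \cite{LD}. For $s=3$, every method converges at best linearly on some perturbation of \eqref{ex}. Hence the worst-case number of evaluations needed for accuracy $\epsilon$ is of order $\log(1/\epsilon)$, whereas $O(\log\log(1/\epsilon))$ suffice at DL-stationary points. For $s>3$, the best order per evaluation is exactly $s-2$.

Our main result says how many derivatives are needed to reach this order in every dimension. Derivatives of order at most $p$, where $2\le p<s$, suffice if and only if
\begin{equation}\label{sp}
s\le s_p:=1+\frac{p+\sqrt{p^2+4}}2 .
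\end{equation}
Note that $p+1<s_p<p+2$. The optimality conditions of \eqref{lcv} contain $\na^2c$, so Taylor models of degree $p$ give only the order $p-1$. A method can do better by evaluating at points placed slightly off the set of least violation, in the direction of the penalty path. This reveals the relevant part of $\na^{p+1}c$. But the method has to place these points using earlier and less accurate data, and $s_p$ is where the placement error begins to dominate. We prove that no choice of points and no use of memory moves this threshold.

Section 2 defines the problems and methods. Section 3 presents the algorithms and their local convergence. Section 4 introduces a family of infeasible problems, from which section 5 derives the lower bounds. Section 6 contains some concluding remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm or the norm it induces on multilinear maps, and $H^\dagger$ is the pseudoinverse of $H$. We put $m=\lceil s\rceil$. A function has {\sl $C^s$ norm} at most $B$ on a set if its derivatives of orders $0,\dots,m-1$ are bounded by $B$ there, and the last of them is H\"older continuous with exponent $s-m+1\in(0,1]$ and constant $B$. Unless stated otherwise, the constants in $O(\cdot)$ depend only on $n,s,p$ and $B$.

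\section{Regular solutions of problem \eqref{lcv} and their basic properties}

We first make precise what it means for a solution to resemble that of \eqref{ex}.

\begin{definition}\label{class}
Let $s\ge3$ and $B\ge1$. A problem \eqref{nlp} with continuous data, together with an infeasible point $x^*$, belongs to $\cP(n,s,B)$ if the following hold on the ball of radius $1/B$ about $x^*$, where $M=\{x\,|\,c(x)=c(x^*)\}$:\\
(1) no component of $h$ or $g$ vanishes, and these components, $f$ and $c$ have $C^s$ norm at most $B$;\\
(2) $c(x)\ge c(x^*)+\dist(x,M)^2/B$;\\
(3) $f(x)\ge f(x^*)+\|x-x^*\|^2/B$ for $x\in M$.\\
We call $x^*$ a {\sl regular solution}.
\end{definition}

\begin{definition}\label{method}
A {\sl method using $p$ derivatives} generates points $x_1,x_2,\ldots\in\R^n$. Each point is an arbitrary deterministic function of the derivatives of $f,h,g$ of orders $0,\dots,p$ at all earlier points. The order $q>1$ is {\sl attainable with $p$ derivatives for smoothness $s$} if, for all $n$ and $B$, there are $\delta>0$ and such a method with the following property. On every problem in $\cP(n,s,B)$ with $\|x^*\|\le\delta$, one has $\|x_k-x^*\|\le C\theta^{q^k}$ for some $C>0$, some $\theta\in(0,1)$ and all $k$.
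\end{definition}

Thus the origin is a known good starting point, and we count evaluations. For an SQP method, $\{x_k\}$ lists the iterates and all trial points.

\begin{lemma}\label{basic}
For a problem in $\cP(n,s,B)$, let $H=\na^2c(x^*)$ and $V=\ker H$. Let $P$ be the orthogonal projector onto $V$, and let $Q=I-P$.\\
(1) In a ball about $x^*$ whose radius depends only on $n,s,B$,
\[
\dist(x,M)\le B\|\na c(x)\|,\qquad c(x)-c(x^*)=O(\|\na c(x)\|^2).
\]
(2) The nonzero eigenvalues of $H$ are at least $2/B$. The vector $w=-H^\dagger\na f(x^*)$ satisfies $\na f(x^*)+Hw=0$ and $\|w\|\le B^2$.\\
(3) Let $s>3$, $T=\na^3c(x^*)$ and $W=\na^2f(x^*)+T[w]$. Then $PT[\tau]P=0$ and $\tau^TW\tau\ge2\|\tau\|^2/B$ for all $\tau\in V$.
\end{lemma}
\begin{proof}
(1) Let $x-u$ be a point of $M$ nearest to $x$. It is a local minimizer of $c$. Taylor expansion at this point gives $c(x)-c(x^*)=O(\|u\|^2)$ and, for small $u$,
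\[
\na c(x)^Tu=2(c(x)-c(x^*))+O(\|u\|^3)\ge\|u\|^2/B .
\]
Both claims follow.

(2) If $x^*+u\in M$ and $u$ is small, then $Hu=O(\|u\|^2)$. Hence $\dist(x^*+\epsilon\nu,M)=\epsilon+o(\epsilon)$ as $\epsilon\downarrow0$ for each unit vector $\nu\perp V$, and the growth of $c$ gives $\nu^TH\nu\ge2/B$. For $\tau\in V$ we have $\na c(x^*+\tau)=O(\|\tau\|^2)$, so by (1),
\begin{equation}\label{tangent}
\dist(x^*+\tau,M)=O(\|\tau\|^2)\quad\text{for small }\tau\in V.
\end{equation}
Thus for fixed $\tau\in V$ there are points $x^*+\epsilon\tau+\epsilon^2\eta_\epsilon\in M$ with $\eta_\epsilon$ bounded. The growth of $f$ gives $\na f(x^*)^T\tau\ge0$. Therefore $P\na f(x^*)=0$, which proves the claims on $w$.

(3) Let $\eta$ be a cluster point of $\eta_\epsilon$ as $\epsilon\downarrow0$. Expanding $\na c=0$ and the growth inequality of $f$ at the above points, we obtain
\[
H\eta+\tfrac12T[\tau,\tau]=0,\qquad \tfrac12\tau^T\na^2f(x^*)\tau+\na f(x^*)^T\eta\ge\|\tau\|^2/B .
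\]
By polarization, the first relation shows that $T$ vanishes on $V^3$. It also gives $\na f(x^*)^T\eta=-w^TH\eta=\frac12T[w,\tau,\tau]$, which we insert into the second.
\end{proof}

A regular solution is always DZ-stationary, and it is DL-stationary exactly when $\na f(x^*)=0$. In that case \eqref{tangent} and the growth of $f$ make $\na^2f(x^*)$ positive definite on $V$. Then $\rho\na^2f(x^*)+H$ is positive definite for small $\rho>0$, and Newton's method for $\rho f+c$ converges quadratically. If $V=\{0\}$, Newton's method for $c$ does so. These are the two cases of \cite{LD}, and both need only $s=3$. The remaining case is $\na f(x^*)\ne0$ and $V\ne\{0\}$.

\section{Algorithms and their local convergence}

\subsection{A method using $p$ derivatives}

Let $2\le p<s$ and $3<s\le s_p$. Put $q=s-2$ and $\beta=\max\{0,s-p-1\}$. The condition $s\le s_p$ is equivalent to
\begin{equation}\label{beta}
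\beta^2+p\beta\le1,
\end{equation}
and in particular $\beta<1/2$. We use the parameters
\begin{equation}\label{rho}
\rho_1=\delta,\qquad\rho_2=\sqrt\delta,\qquad\rho_{k+1}=\rho_k^{\,q}\log(1/\rho_k)\quad(k\ge2).
\end{equation}
The next algorithm is interpolatory in the sense of Traub and Wo\'zniakowski \cite{TW}: it solves some problem which fits the data. Its particular feature is that the next evaluation is made away from the solution of that problem.

\begin{algorithm}\label{alg}
Set $x_1=0$. For $k=1,2,\ldots$ do the following.\\
{\bf Step 1.} Evaluate the derivatives of $f$ and $c$ up to order $p$ at $x_k$.\\
{\bf Step 2.} Select, by any fixed rule, a problem in $\cP(n,s,B)$ whose objective $\tilde f$ and violation $\tilde c$ have these derivatives at $x_k$, and whose solution $\tilde x$ satisfies $\|\tilde x-x_k\|\le(B^2+2)\rho_k$. Let $\tilde w$ be its vector from Lemma \ref{basic} (2).\\
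{\bf Step 3.} Set $x_{k+1}=\tilde x+\rho_{k+1}\tilde w$.
\end{algorithm}

Step 2 needs no evaluation, and we make no claim on its arithmetic cost.

\begin{theorem}\label{upper}
Let $2\le p<s$ and $3<s\le s_p$, and let $\delta$ be small enough in terms of $n,s,p,B$. On every problem in $\cP(n,s,B)$ with $\|x^*\|\le\delta$, Algorithm \ref{alg} is well defined and $\|x_k-x^*\|=O(\rho_k)$. Consequently, the order $s-2$ is attainable with $p$ derivatives.
\end{theorem}
\begin{proof}
Let $b_k=\log(1/\rho_k)$, so that $b_{k+1}=qb_k-\log b_k$ for $k\ge2$. For large $b_2$ this sequence increases, $b_k\le q^{k-2}b_2$, and
\[
q^{2-k}b_k\ge b_2-\sum_{j\ge2}q^{1-j}\log(q^{j-2}b_2)\ge b_2/2 .
\]
Hence $\rho_k\to0$ with order $q$. It remains to prove that for $k\ge2$,
\begin{equation}\label{inv}
x_k=x^*+\rho_kw+\xi+\nu,\qquad \xi\in V,\quad\nu\perp V,\quad\|\xi\|\le\rho_k,\quad\|\nu\|\le\rho_k^{1+\beta}.
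\end{equation}
The true problem is eligible in Step 2 when $k=1$ and whenever \eqref{inv} holds. In either case write $\rho=\rho_k$ and $\Delta=\tilde x-x^*=O(\rho)$. Comparison through $x_k$ gives $\na^2\tilde c(\tilde x)=H+O(\rho)$ and $\na\tilde f(\tilde x)=\na f(x^*)+O(\rho)$. By the spectral gap in Lemma \ref{basic} (2), the two Hessians have equal rank and
\begin{equation}\label{ww}
\tilde w=w+O(\rho).
\end{equation}
For $k=1$ this yields $x_2=x^*+\rho_2w+O(\rho_2^2)$, which proves \eqref{inv} for $k=2$.

Now assume \eqref{inv}. Let $E=\tilde c-c$ and $\mu=\min\{s,p+1\}$. Within distance $O(\rho)$ of $x_k$, the $j$th derivatives of $E$ and of $\tilde f-f$ are $O(\rho^{\mu-j})$ for $j\le2$. From $\na\tilde c(\tilde x)=0$ we obtain
\begin{equation}\label{normal}
Q\Delta=O(\rho^{\mu-1}+\|\Delta\|^2).
\end{equation}
From $\na\tilde f(\tilde x)+\na^2\tilde c(\tilde x)\tilde w=0$, together with $PH=0$, $P\na f(x^*)=0$ and \eqref{ww}, we obtain
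\begin{equation}\label{tang}
PW\Delta=-P\na^2E(\tilde x)w+O\big(\rho^{\mu-1}+\rho^{\min\{1,s-3\}}\|\Delta\|\big).
\end{equation}
We claim that
\begin{equation}\label{key}
P\na^2E(\tilde x)w=O(\rho^q).
\end{equation}
This is immediate if $\beta=0$, since then $\mu-2=q$. Let $\beta>0$, and let $E_0$ be the homogeneous term of degree $p+1$ in the Taylor expansion of $E$ at $x_k$. Its coefficients are $O(1)$, and
\begin{equation}\label{E0}
\na^jE(x)=\na^jE_0(x-x_k)+O(\rho^{s-j})\quad\text{for }j\le2,\ x-x_k=O(\rho).
\end{equation}
For $\tau\in V$ with $\|\tau\|\le1$, relation \eqref{tangent} gives a point $x(\tau)=x^*+\xi+\rho\tau+O(\rho^2)$ in $M$. By \eqref{inv},
\[
x(\tau)-x_k=\rho\big(\tau-w+O(\rho^\beta)\big).
\]
At $x(\tau)$ we have $c=c(x^*)$ and $\na\tilde c=\na E=O(\rho^p)$. Lemma \ref{basic} (1), applied to $\tilde c$, gives
\[
E(x(\tau))=\tilde c(\tilde x)-c(x^*)+O(\rho^{2p}).
\]
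Since $2p\ge s$, it follows from \eqref{E0} that the polynomial $G(\tau)=E_0(\tau-w)$ satisfies $G(\tau)-G(0)=O(\rho^\beta)$ on the unit ball of $V$. Its degree is at most $p+1$, so $\na G$ and $\na^2G$ are $O(\rho^\beta)$ on bounded subsets of $V$.

By \eqref{normal}, $Q\Delta=O(\rho^2)$. Therefore $\tilde x-x_k=\rho(u+O(\rho^\beta))$, where $u=\tilde\tau-w$ and $\tilde\tau=(P\Delta-\xi)/\rho=O(1)$. Euler's identity $\na^2E_0(u)u=p\na E_0(u)$ gives
\[
P\na^2E_0(u)w=\na^2G(\tilde\tau)\tilde\tau-p\na G(\tilde\tau)=O(\rho^\beta).
\]
As $\na^2E_0$ is homogeneous of degree $p-1$ and $q=p-1+\beta$, relation \eqref{E0} now proves \eqref{key}.

Note that $q\le\mu-1\le2q$. By Lemma \ref{basic} (3), $PWP$ has a bounded inverse on $V$. So \eqref{normal}--\eqref{key} imply first $\Delta=O(\rho^q)$ and then $Q\Delta=O(\rho^{\mu-1})$. Finally,
\[
x_{k+1}-x^*-\rho_{k+1}w=\Delta+O(\rho\rho_{k+1}).
\]
The component of this vector in $V$ is $o(\rho_{k+1})$ as $\rho\to0$. The other component is $O(\rho^{\mu-1}+\rho\rho_{k+1})$, which is $o(\rho_{k+1}^{1+\beta})$ provided that $q(1+\beta)\le\mu-1$ and $q\beta<1$. Both inequalities are clear if $\beta=0$. If $\beta>0$, then \eqref{beta} gives
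\[
q(1+\beta)=p-1+p\beta+\beta^2\le p,\qquad q\beta\le1-\beta .
\]
Thus \eqref{inv} holds for $k+1$ when $\delta$ is small.
\end{proof}

\subsection{An explicit penalty method using two derivatives}

For $p=2$, Steps 2 and 3 can be replaced by linear algebra. The resulting step extrapolates along the penalty path, an idea used for feasible problems by Gould \cite{Gould} and Dussault \cite{Dus}. Let $H_k=\na^2c(x_k)$. Let $A_k$ be obtained from $H_k$ by inverting the eigenvalues above $1/B$ and replacing the others by zero. Put $x_1=0$ and $d_1=0$, and define
\begin{align}
(\rho_k\na^2f(x_k)+H_k)\,d_k&=-\rho_k\na f(x_k)-2\na c(x_k)\qquad(k\ge2),\label{step1}\\
x_{k+1}&=x_k+d_k-A_k\big(\rho_{k+1}\na f(x_k)+\na c(x_k)+H_kd_k\big).\label{step2}
\end{align}
The factor $2$ in \eqref{step1} cancels the third-order terms of $c$.

\begin{theorem}\label{explicit}
For $p=2$ and $3<s\le2+\sqrt2$, the conclusions of Theorem \ref{upper} hold for the method \eqref{step1}--\eqref{step2} with the parameters \eqref{rho}.
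\end{theorem}
\begin{proof}
We prove \eqref{inv}, where now $1+\beta=q\le\sqrt2$. Write $\rho=\rho_k$ and $u=x_k-x^*$. If $u=O(\rho)$, the spectral gap gives $A_k=H^\dagger+O(\rho)$. In particular $x_2=x^*+\rho_2w+O(\rho_2^2)$, which starts the induction.

Assume \eqref{inv}, and let $J$ be the matrix in \eqref{step1}. Then $J=H+\rho\na^2f(x^*)+T[u]+O(\rho^q)$. By Lemma \ref{basic} (3),
\[
QJQ=H+O(\rho),\qquad PJQ=O(\rho),\qquad PJP=\rho PWP+O(\rho^q).
\]
For any vector $v$ these relations give
\[
\|Qv\|=O(\|QJv\|+\rho\|v\|),\qquad \|Pv\|=O(\|PJv\|/\rho+\|Qv\|).
\]
Hence $J$ is invertible and $\|v\|=O(\|QJv\|+\|PJv\|/\rho)$. For $v=u+d_k$, Taylor expansion gives
\begin{align*}
Jv&=\rho\big(\na^2f(x_k)u-\na f(x_k)\big)+H_ku-2\na c(x_k)\\
&=\rho Hw-Hu+O(\rho^{q+1})=-H\nu+O(\rho^{q+1}).
\end{align*}
Thus $v=O(\rho^q)$. Since $\na c(x_k)+H_kd_k=H_kv+O(\rho^2)$ and $A_kH_k=Q+O(\rho)$, we obtain
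\[
x_{k+1}=x^*+\rho_{k+1}w+Pv+O(\rho^2).
\]
Now $\rho^q=o(\rho_{k+1})$, and $\rho^2=o(\rho_{k+1}^q)$ because $q^2\le2$. This proves \eqref{inv} for $k+1$.
\end{proof}

\subsection{Lipschitz Hessians}

For $s=3$ a crude search already achieves the best possible type of rate.

\begin{proposition}\label{linear}
Let $\delta$ be small enough in terms of $n$ and $B$. There is a method using two derivatives which converges R-linearly on every problem in $\cP(n,3,B)$ with $\|x^*\|\le\delta$.
\end{proposition}
\begin{proof}
Suppose that $x^*$ is known to lie in a ball of radius $r\le\delta$. Evaluate on an $\epsilon r$-net of this ball. Select a problem in the class which fits these data and whose solution $\tilde x$ lies in the ball. There both $\tilde f-f$ and $\na\tilde c-\na c$ are $O(\epsilon^2r^2)$. By Lemma \ref{basic} (1), $\tilde x$ is within $O(\epsilon^2r^2)$ of some $x'\in M$. Hence
\[
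f(\tilde x)\ge f(x^*)+\|x'-x^*\|^2/B-O(\epsilon^2r^2).
\]
Exchanging the two problems gives $\tilde f(x^*)\ge\tilde f(\tilde x)-O(\epsilon^2r^2)$. Adding the inequalities yields $\|\tilde x-x^*\|=O(\epsilon r)$, which is at most $r/2$ for a small fixed $\epsilon$. So a fixed number of evaluations halves the radius.
\end{proof}

\section{A family of infeasible problems}

Our hard problems arise from a version of \eqref{ex} by small changes of coordinates. Write $x=(t,y,z)$, where $t$ is a scalar, $y$ and $z$ are vectors, and $z$ may be absent. For a map $\Theta(x)=(t,Y(x),Z(x))$ of $\R^n$ to itself, consider
\begin{equation}\label{hard}
\min~t\quad\text{s.t.}\quad-c_\Theta(x)\ge0,\qquad c_\Theta=1+\tfrac12U^2+\tfrac12\|Z\|^2,\quad U=t-\tfrac12\|Y\|^2 .
\end{equation}
The violation of this problem is $c_\Theta$. Near a zero of $\Theta$, the function $c_\Theta$ can be smoother than $Y$ by two derivatives and smoother than $Z$ by one. The next definition exploits this.

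\begin{definition}
Let $\Theta$ be a $C^\infty$ map as above which is the identity for $\|x\|\ge1/8$ and has a zero $\bar x$. Let $0<e\le1/8$ and $D(x)=\|x-\bar x\|+e$. We call $\Theta$ {\sl admissible at scale $e$} if, for $\|x\|\le1/2$ and $1\le j\le m$,
\begin{equation}\label{adm}
\|\na^j(Y-y)\|\le\tfrac18D^{\min\{0,s-2-j\}},\qquad\|\na^j(Z-z)\|\le\tfrac18D^{\min\{0,s-1-j\}} .
\end{equation}
\end{definition}

The case $j=1$ does not involve $D$. It shows that $\Theta-\mathrm{id}$ is $\frac14$-Lipschitz. Hence $\Theta$ is a bijection and
\begin{equation}\label{bilip}
\tfrac34\|x-x'\|\le\|\Theta(x)-\Theta(x')\|\le\tfrac54\|x-x'\| .
\end{equation}
Also $\|\bar x\|\le1/8$, so $D\le1$ for $\|x\|\le1/2$.

For an integer $i\ge0$ and $\lambda\in[i,\infty]$, let $[\phi]_{i,\lambda}$ be the least $C$ such that
\[
\|\na^j\phi(x)\|\le C\,D(x)^{\min\{\lambda,\max\{i,j\}\}-j}\qquad(\|x\|\le1/2,\ 0\le j\le m).
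\]
Here $i$ measures vanishing at $\bar x$, and $\lambda$ measures smoothness. The quantity is nondecreasing in both indices. Leibniz's formula gives
\begin{equation}\label{prod}
[\phi\psi]_{i+i',\,\min\{\lambda+i',\lambda'+i\}}=O\big([\phi]_{i,\lambda}[\psi]_{i',\lambda'}\big).
\end{equation}
Indeed, consider the sum $\min\{\lambda,\max\{i,j\}\}+\min\{\lambda',\max\{i',j'\}\}$. It is at least $\lambda+i'$ if the first term equals $\lambda$, at least $\lambda'+i$ if the second equals $\lambda'$, and at least $\max\{i+i',j+j'\}$ otherwise.

Fix a $C^\infty$ function $\chi:\R^n\to[0,1]$ which equals $1$ for $\|x\|\le1/2$ and has compact support in the open unit ball. Put $\chi_{x',r}(x)=\chi((x-x')/r)$. If $e\le r\le1$, then $D\le2r$ on the support of $\chi_{\bar x,r}$, and so
\begin{equation}\label{cut}
[\chi_{\bar x,r}]_{0,\lambda}=O(r^{-\lambda})\qquad(0\le\lambda<\infty).
\end{equation}

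\begin{lemma}\label{limit}
There is $B=B(n,s)$ with the following property. Let $\Theta_k$ be maps, each admissible at some scale, which converge uniformly to $\Theta$. Then \eqref{hard}, with $x^*=\Theta^{-1}(0)$, belongs to $\cP(n,s,B)$, and the derivatives of $c_{\Theta_k}$ of order less than $s$ converge pointwise to those of $c_\Theta$. The point $x^*$ is the unique global solution of \eqref{lcv}. It is DZ-stationary and not DL-stationary.
\end{lemma}
\begin{proof}
For an admissible map, \eqref{adm} and \eqref{bilip} bound $[Y]_{1,s-2}$, $[Z]_{1,s-1}$ and $[t]_{1,\infty}$. By \eqref{prod}, $[U]_{1,s-1}$ and then $[c_\Theta-1]_{2,s}$ are bounded in terms of $n$ and $s$. So for $\|x\|\le1/2$ the derivatives of order below $m$ are bounded, and the $m$th derivative is $O(\|x-\bar x\|^{s-m})$. Since $-1<s-m\le0$, the integral of this bound along a segment of length $r$ is $O(r^{s-m+1})$. Thus the functions $c_{\Theta_k}$ have uniformly bounded $C^s$ norms on this ball. They do not depend on $k$ for $\|x\|\ge1/8$. The Arzel\`a--Ascoli theorem gives the convergence of the derivatives and the bound on $c_\Theta$.

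The limit map is again a bijection satisfying \eqref{bilip}. The least value of $c_\Theta$ is $1$, attained on $M=\{U=0,Z=0\}$. For any $x$, the point $\Theta^{-1}(\frac12\|Y(x)\|^2,Y(x),0)$ lies in $M$, within distance $\frac43\|(U(x),Z(x))\|$ of $x$. Hence $c_\Theta-1\ge\frac9{32}\dist(x,M)^2$. On $M$ we have $t\ge0$ and $\|\Theta\|^2=t^2+2t$. Therefore $t=0$ only at $x^*$, and $t\ge\frac3{16}\|x-x^*\|^2$ when $t\le1$. Finally, $\na c_\Theta(x^*)=0$ and $\na f\ne0$.
\end{proof}

The next lemma describes two changes of $\Theta$ which an evaluation at a given point cannot detect.

\begin{lemma}\label{hidden}
Let $p\ge2$. Let $\Theta$ and the scalar functions $a,b,K,\phi$ be smooth, let $v,\zeta$ be unit vectors, and let $x'\in\R^n$. Each of the following changes preserves the derivatives of $c_\Theta$ of orders $0,\dots,p$ at $x'$.\\
(1) Replace $(Y,Z)$ by $(Y-aKv,\ Z-bKN\zeta)$, where $N=v^TY-\frac12aK$, provided that
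\[
K(x)=O(\|x-x'\|^{p-1}),\qquad v^TY(x')=0,\qquad a(x')U(x')=b(x')\zeta^TZ(x').
\]
(2) Replace $Z$ by $Z+\phi\zeta$, provided that $\phi(x)=O(\|x-x'\|^p)$ and $\zeta^TZ(x')=0$.
\end{lemma}
\begin{proof}
In (1), $U$ becomes $U+aKN$, so $c_\Theta$ changes by
\[
KN\,(aU-b\,\zeta^TZ)+\tfrac12(a^2+b^2)K^2N^2,
\]
and $KN=O(\|x-x'\|^p)$. In (2), it changes by $\phi\,\zeta^TZ+\frac12\phi^2$. Both expressions are $O(\|x-x'\|^{p+1})$ as $x\to x'$.
\end{proof}

\section{Lower bounds on local convergence}

We build the problem while the method runs, keeping it consistent with all answers already given. This is the resisting oracle of Nemirovski and Yudin \cite{NY}. Since the method is deterministic, it generates the same points on the limit problem.

\subsection{A bound for any number of derivatives}

\begin{theorem}\label{plane}
Let $s\ge3$, $B=B(2,s)$ and $\delta>0$. Consider any deterministic method, even one which receives the germs of the objective and the constraint at each $x_k$. There is a problem \eqref{hard} in $\cP(2,s,B)$ with $\|x^*\|\le\delta$ such that, for some $\Lambda>0$ and all $k\ge1$,
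\[
\|x_k-x^*\|\ge\begin{cases}\exp(-\Lambda k),&s=3,\\ \exp(-\Lambda(s-2)^k),&s>3.\end{cases}
\]
\end{theorem}
\begin{proof}
Here $x=(t,y)\in\R^2$. Put $r_0=\min\{\delta,1/8\}$ and $r_{k+1}=\gamma r_k^{s-2}$, with a small constant $0<\gamma\le1/12$. We construct maps $\Theta_k=(t,Y_k)$ with zeros $\bar x_k=(0,\bar y_k)$, starting from the identity. The closed disc $S_k$ of radius $r_k$ about $\bar x_k$ will contain none of $x_1,\dots,x_k$, and $Y_k=y-\bar y_k$ will hold on $S_k$.

Suppose that the method asks for $x_{k+1}$. The two closed discs of radius $r_{k+1}$ about $\bar x_k\pm(0,2r_{k+1})$ are disjoint. Let $S_{k+1}$ be one which misses $x_{k+1}$, and let $\bar x_{k+1}$ be its center. Set
\[
Y_{k+1}=Y_k-(\bar y_{k+1}-\bar y_k)\chi_{\bar x_k,r_k},
\]
and answer with the problem given by $\Theta_{k+1}$. The disc $S_{k+1}$ lies within distance $r_k/4$ of $\bar x_k$, so $Y_{k+1}=y-\bar y_{k+1}$ there. All later changes are supported in $S_{k+1}$. Hence they preserve the germs at $x_1,\dots,x_{k+1}$.

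For $j\ge1$, the $j$th derivative of $Y_{k+1}-Y_k$ is $O(\gamma r_k^{s-2-j})$. It is supported in the annulus $r_k/2\le\|x-\bar x_k\|\le r_k$. These annuli are disjoint, and on the $k$th one $\|x-\bar x_l\|+r_l\le2r_k$ for all $l>k$. So each $\Theta_l$ is admissible at scale $r_l$ if $\gamma$ is small enough. The maps converge uniformly, and Lemma \ref{limit} applies. The solution $x^*=\lim\bar x_k$ lies in every disc. Thus $\|x^*\|\le\delta$ and $\|x_k-x^*\|\ge3r_k/4$. The recursion for $r_k$ gives the stated bounds.
\end{proof}

In particular, under the smoothness assumed in \cite{LD}, no deterministic algorithm with a bounded number of evaluations per iteration converges superlinearly on this class.

\subsection{A bound above the threshold}

For $s>s_p$, we must defeat a method which evaluates close to the solution, as Algorithm \ref{alg} does. We do so by bending the set of least violation in a new direction just before each evaluation. This gives the evaluation point an unintended offset. If the point is close to the solution, the offset lets us satisfy the last condition of Lemma \ref{hidden} (1), and so move the solution unnoticed. If the point is far away, a cutoff function suffices. Choosing new directions orthogonal to earlier points is a standard device \cite{NY,ASS}. We use it only for the most recent points, which keeps the dimension finite.

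\begin{theorem}\label{lower}
Let $p\ge2$, $s>s_p$ and $\alpha=s-p-1$. There exists $q\in(1,s-2)$ such that either
\begin{equation}\label{qcond}
\alpha\le1,\qquad q^2>(p-1)q+\alpha,\qquad q+\frac q{s-2}>p-1+\frac pq,
\end{equation}
or $q>p$. For every such $q$ there is a dimension $n$ with the following property, where $B=B(n,s)$. For every $\delta>0$ and every method using $p$ derivatives, there are a problem \eqref{hard} in $\cP(n,s,B)$ with $\|x^*\|\le\delta$ and a constant $\Lambda$ such that
\[
\|x_k-x^*\|\ge\tfrac12\exp(-\Lambda q^k)\qquad\text{for all }k\ge1.
\]
\end{theorem}
\begin{proof}
The condition $s>s_p$ means that $\alpha>0$ and $\alpha^2+p\alpha>1$. At $q=s-2=p-1+\alpha$, the last two inequalities of \eqref{qcond} read $q>1$ and $q(1+\alpha)>p$. Both hold, so they also hold for slightly smaller $q$. If $\alpha>1$, we can take any $q\in(p,s-2)$. This proves the first assertion. We now assume \eqref{qcond}, so that $q<p$, and treat $q>p$ at the end.

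\smallskip
{\sl Parameters.} By \eqref{qcond}, $q^2>s-2$, and we can choose $\sigma$ with
\[
\max\{1/q,\ p-1+p/q-q\}<\sigma<q/(s-2)<1 .
\]
Choose an integer $L\ge1$ so large that the numbers
\[
\epsilon_1=q-(s-2)\sigma,\qquad\epsilon_2=q-p+1-\frac\alpha q,\qquad\epsilon_3=q-p+1+\sigma-\frac pq-\frac{2m+2}{q^{L}}
\]
are all positive, and put $\epsilon=\min\{\epsilon_1,\epsilon_2,\epsilon_3,q^{-L}\}$. Let $y$ and $z$ each have dimension $2L+5$. Put $e_k=\exp(-\Lambda q^k)$ for all integers $k$, with $\Lambda$ large. We write $A\ll A'$ if $A/A'\to0$ as $\Lambda\to\infty$, uniformly in $k\ge0$. For example, $e_{k+1}\ll e_k\ll e_k^\sigma\ll e_{k-1}$. The constants in $O(\cdot)$ do not depend on $k$ or $\Lambda$. Conditions on points $x_i$ with $i\le0$ are void.

\smallskip
{\sl Induction hypothesis.} After $k$ evaluations we have maps $\Theta_l=(t,Y_l,Z_l)$ for $0\le l\le k$. The map $\Theta_l$ is admissible at scale $e_l$ and has the zero $\bar x_l=(0,\bar y_l,\bar z_l)$, and $\Theta_k$ is consistent with all the answers. We also have affine functions $\ell_0,\dots,\ell_k$ with unit gradients. Put $\bar x_{-1}=0$ and
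\[
\omega_l=r^{m+1}\chi_{\bar x_{l-1},r}\quad\text{with }r=e_{l-L}/4\qquad(0\le l\le k+1).
\]
The derivatives of $\omega_l$ up to order $m$ are $O(e_{l-L})$. We require the following.
\begin{itemize}
\item[(I1)] $\|\bar x_l-\bar x_{l-1}\|\le2e_l$ and $|\ell_l(\bar x_l)-e_l|\le0.4e_l$ for $0\le l\le k$.
\item[(I2)] $\ell_l(x_i)=0$ for $0\le l\le k$ and $l-L\le i\le l$.
\item[(I3)] If $k\ge1$, there is a unit vector $\zeta_k$ with $\zeta_k^TZ_k(x_i)=0$ for $k-L\le i<k$ and
\[
\zeta_k^TZ_k(x_k)=\omega_k(x_k)\,\ell_{k-1}(x_k)^p .
\]
\end{itemize}
We start from $\Theta_0=\mathrm{id}$ and $\ell_0=t+e_0$. By (I1), $\|\bar x_{l'}-\bar x_l\|\le4e_{l+1}\ll e_l$ for $0\le l\le l'\le k$. Together with (I2), this gives
\begin{equation}\label{sep}
e_l/2\le\ell_l(\bar x_{l'})\le2e_l,\qquad\|x_l-\bar x_{l'}\|\ge e_l/2\qquad(0\le l\le l'\le k).
\end{equation}
In particular, $\omega_l$ vanishes near $x_i$ whenever $i\le l-L$.

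Suppose that the method now asks for $x_{k+1}$. Write $y_i$ for the $y$-part of $x_i$. Choose a unit vector $v$ orthogonal to $Y_k(x_i)$ and $y_i-\bar y_k$ for $k-L\le i\le k+1$. These are at most $2L+4$ conditions. Put $\ell_{k+1}=v^T(y-\bar y_k)$, so that (I2) holds for $k+1$. We make two changes to $\Theta_k$, and we measure them with the weight $D_k=\|x-\bar x_k\|+e_k$.

\smallskip
{\sl First change, when $k=0$ or $\|x_k-\bar x_k\|\ge e_k^\sigma$.} Set
\[
Y_{k+1}=Y_k-e_{k+1}\chi_{\bar x_k,e_k^\sigma}\,v,\qquad Z'=Z_k .
\]
By \eqref{sep} and $e_k^\sigma\ll e_{k-1}$, nothing changes near $x_1,\dots,x_k$. By \eqref{cut}, $[Y_{k+1}-Y_k]_{0,s-2}=O(e_k^{\epsilon_1})$.

\smallskip
{\sl First change, when $k\ge1$ and $\|x_k-\bar x_k\|<e_k^\sigma$.} Let $(Y_{k+1},Z')$ result from the change in Lemma \ref{hidden} (1), with $\zeta=\zeta_k$ and
\[
K=\ell_k^{\,p-1},\qquad a=\frac{e_{k+1}}{K(\bar x_k)}\,\chi_{\bar x_k,e_{k-1}/4},\qquad b=\kappa\,\omega_k,\qquad
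\kappa=\frac{a(x_k)U_k(x_k)}{\omega_k(x_k)^2\,\ell_{k-1}(x_k)^p},
\]
where $U_k=t-\frac12\|Y_k\|^2$. Since $\|x_k-\bar x_{k-1}\|\ll e_{k-1}\le e_{k-L}$, we have
\[
\omega_k(x_k)=(e_{k-L}/4)^{m+1},\qquad \ell_{k-1}(x_k)\ge e_{k-1}/4 .
\]
Moreover, $U_k(x_k)=O(e_k^\sigma)$ and $a=O(e_k^{q-p+1})$. Hence $\kappa$ is well defined, and $\kappa=O(e_k^{\epsilon_3})$.

We check that the earlier answers are preserved. If $i\le k-L$, both $a$ and $b$ vanish near $x_i$. If $k-L<i\le k$, the first two conditions of Lemma \ref{hidden} (1) hold at $x_i$ by (I2) and the choice of $v$. The third holds for $i=k$ by (I3) and the choice of $\kappa$. It holds for $i<k$ because both of its sides vanish, by \eqref{sep} and (I3).

Next, $|\ell_k|\le2D_k$ gives $[K]_{p-1,\infty}=O(1)$, and \eqref{cut} gives $[a]_{0,\alpha}=O(e_k^{\epsilon_2})$. By \eqref{prod},
\[
[aK]_{p-1,s-2}=O(e_k^{\epsilon_2}),\qquad[N]_{1,s-2}=O(1),\qquad[bKN]_{p,s+p-3}=O(e_k^{\epsilon_3}).
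\]
Note that $s+p-3\ge s-1$.

\smallskip
{\sl Second change.} In both cases, choose a unit vector $\zeta_{k+1}$ orthogonal to $Z'(x_i)$ for $k-L\le i\le k+1$, and set
\[
Z_{k+1}=Z'+\omega_{k+1}\ell_k^{\,p}\,\zeta_{k+1}.
\]
By (I2) and Lemma \ref{hidden} (2), this preserves the answers at $x_i$ for $k-L\le i\le k$. Near the older points $\omega_{k+1}$ vanishes. Condition (I3) holds for $k+1$, and $[Z_{k+1}-Z']_{0,\infty}=O(e_{k-L})$. We answer at $x_{k+1}$ with the problem given by $\Theta_{k+1}$.

\smallskip
{\sl Completion of the induction.} We have shown that, with the weight $D_k$,
\begin{equation}\label{small}
[Y_{k+1}-Y_k]_{0,s-2}+[Z_{k+1}-Z_k]_{0,s-1}=O(e_k^\epsilon).
\end{equation}
For large $\Lambda$, these bounds sum over all stages to at most $1/8$, and all changes are supported in $\|x\|<1/8$. In particular, $\Theta_{k+1}-\mathrm{id}$ is $\frac14$-Lipschitz. So $\Theta_{k+1}$ has a unique zero $\bar x_{k+1}$, and
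\[
\|\bar x_{k+1}-\bar x_k+\Theta_{k+1}(\bar x_k)\|\le\tfrac14\|\bar x_{k+1}-\bar x_k\|\le\tfrac13\|\Theta_{k+1}(\bar x_k)\| .
\]
By construction, $\Theta_{k+1}(\bar x_k)=(0,-e_{k+1}v,z')$ with $\|z'\|=O(e_ke_{k+1}+e_k^p)\ll e_{k+1}$. This proves (I1) for $k+1$.

Since $3e_{l+1}\le e_l$, it follows from (I1) that $D_{k+1}\le D_k\le\dots\le D_0$. The exponents in \eqref{adm} are nonpositive. Hence the bounds \eqref{small} from all stages so far remain valid with the weight $D_{k+1}$. Summing them shows that $\Theta_{k+1}$ is admissible at scale $e_{k+1}$.

By \eqref{small}, the maps converge uniformly. Since $p<s$, Lemma \ref{limit} gives a problem in $\cP(n,s,B)$ which is consistent with all the answers. Its solution is $x^*=\lim\bar x_k$, and $\|x^*\|\le4e_1\le\delta$ for large $\Lambda$. By \eqref{sep}, $\|x_k-x^*\|\ge e_k/2$.

\smallskip
{\sl The case $q>p$.} Choose $L\ge1$ with $\epsilon:=q-p-(m+1)q^{-L}>0$. Omit (I3) and the second change. At every stage use Lemma \ref{hidden} (1) with $K=\ell_k^{\,p-1}$, $b=0$ and $a=\kappa\,\omega_k\ell_k$, where $\kappa$ is fixed by $(aK)(\bar x_k)=e_{k+1}$. Then $\kappa=O(e_k^\epsilon)$, so \eqref{small} holds. The function $a$ vanishes at $x_i$ for $k-L<i\le k$, and near $x_i$ for $i\le k-L$. So the answers are preserved, and the induction is completed as above with $z'=0$.
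\end{proof}

We collect our results in the following theorem.

\begin{theorem}\label{main}
Let $s\ge3$, and let $p$ be an integer with $2\le p<s$. For the problems and deterministic methods of Definitions \ref{class} and \ref{method}, the following hold.\\
(1) If $s=3$, R-linear convergence can be guaranteed and R-superlinear convergence cannot.\\
(2) If $s>3$, no order above $s-2$ is attainable.\\
(3) If $s>3$, the order $s-2$ is attainable with $p$ derivatives if and only if $s\le s_p$. For $s>s_p$, the supremum of the attainable orders is strictly less than $s-2$.
\end{theorem}
\begin{proof}
Parts (1) and (2) follow from Proposition \ref{linear} and Theorem \ref{plane}. Part (3) follows from Theorems \ref{upper} and \ref{lower}.
\end{proof}

For instance, let $s=3.5$. With three derivatives the best order is $1.5$. With two derivatives it is at least $\sqrt2$, by Theorem \ref{explicit} applied with smoothness $2+\sqrt2$, and it is less than $1.436$, by \eqref{qcond}.

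\section{Conclusion}

The distinction between DL-stationary and DZ-stationary points affects what any deterministic method can guarantee. With Lipschitz Hessians, Newton's method converges quadratically to a regular solution which is DL-stationary or is an isolated minimizer of the violation. For the other regular solutions the worst-case rate is linear, even with two variables, one constraint and a linear objective. Additional smoothness raises the best order to $s-2$, and $p$ derivatives deliver this order exactly up to the threshold \eqref{sp}.

We have not determined the best order for $s>s_p$, and we have not treated randomized methods. Our lower bounds apply to every larger class of problems, in particular to classes which allow active constraints. Extending the algorithms to such classes, and finding an efficient form of Algorithm \ref{alg} for $p\ge3$, remain open.

\end{document}
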